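\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\fosql}{\ensuremath{\texttt{SQL}^{\mathcal{FO}}}}
\newcommand{\Cert}{\ensuremath{\textsc{Certain}}}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\TC}{\ensuremath{\mathrm{TC}^0}}
\newcommand{\Sink}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Certain Answers with SQL Null Values:\\ a Complete Classification of Self-Join-Free\\ Conjunctive Queries with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
SQL treats a null as a marker that matches nothing. When nulls stand for missing values, a query with negation may therefore return answers that are not certain, and recognising the certain ones is coNP-complete in general. We determine the data complexity of certain answers for every self-join-free conjunctive query with safe negation and every choice of \texttt{NOT NULL} columns. We assume that tables are bags, that there are no other constraints, and that nulls range independently over an infinite domain in a closed world. Each query falls into one of four cases: its certain answers are computed by a first-order SQL query, or the problem is \TC-complete, or it is equivalent to bipartite perfect matching, or it is coNP-complete. The case can be found in polynomial time from the query and the schema, and coNP-hardness is always witnessed by a pair of atoms. The classification is the same under the \emph{unknown} and the \emph{no information} semantics of null values.
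\end{abstract}

\end{frontmatter}

\section{SQL Null Values and Certain Answers}
\label{sec:intro}

This paper is about the cost of answering an SQL query correctly when the nulls in the database stand for missing information. \citet{FT22} explain what SQL itself computes: a table is a collection of partial tuples, and a query is evaluated in that single structure. They show that this differs from reading a null as an \emph{unknown} value, and from reading it as giving \emph{no information} on whether a value exists. They end by proposing a comparison with the latter reading. Under both readings a database describes many possible worlds, and the answers to be trusted are the \emph{certain} ones, which hold in all of them. For which queries can SQL compute these answers, and what is needed when it cannot?

Consider a table of items for which a payment is due, and a table of incompletely recorded payments. We write $\bot$ for a null.
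\[
\texttt{due}:\ \begin{array}{|c|c|}\hline \texttt{client}&\texttt{item}\\\hline a&p\\ a&q\\ b&r\\\hline\end{array}
\qquad\qquad
\texttt{paid}:\ \begin{array}{|c|c|}\hline \texttt{client}&\texttt{item}\\\hline a&\bot\\ b&\bot\\ \bot&r\\\hline\end{array}
\]
The following query asks whether something is unpaid.
{\footnotesize
\begin{verbatim}
   SELECT DISTINCT 'arrears' FROM due AS d
   WHERE NOT EXISTS (SELECT * FROM paid AS p
                     WHERE p.client = d.client AND p.item = d.item);
\end{verbatim}}
\noindent
SQL returns \texttt{arrears}, and this answer is certain. There are as many payments as debts, and each debt on its own may have been paid, but the two debts of $a$ compete for one payment. If the last payment is changed to $(\bot,q)$, then SQL still returns \texttt{arrears}, although everything may have been paid. Telling these situations apart is a bipartite matching problem.

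Small changes to the query or to the schema change the nature of the problem. In the following Boolean queries a question mark indicates a column that admits nulls.
\begin{center}
\begin{tabular}{lll}
(1) & $R(k,x^?)\land S(k,y^?)\land\neg T(k,x,y)$ & first-order SQL\\
(2) & $R(x,y)\land\neg S(x,y^?)$ & counting\\
(3) & $R(x^?,y^?)\land\neg S(x^?,y^?)$ & bipartite matching\\
(4) & $R(x^?,y^?,z)\land\neg S(x,y,z^?)$ & coNP-complete\\
(5) & $R(x,y)\land\neg S(x^?)\land\neg T(y^?)$ & coNP-complete\\
(6) & $R(k,x^?)\land S(l,y^?)\land\neg T(k,x,l,y)$ & coNP-complete
\end{tabular}
\end{center}

Our main result (Theorem~\ref{th:main}) is that no other behaviour occurs among self-join-free conjunctive queries with safe negation. These are the select-project-join queries with equality conditions and any number of single-table \texttt{NOT EXISTS} subqueries, in which no table is used twice. Arities and join patterns are arbitrary, negation need not be guarded, and any set of columns may be declared \texttt{NOT NULL}. We assume that there are no other constraints, that tables may contain repeated rows, and that nulls range independently over an infinite domain in a closed world. The problem is coNP-complete if two atoms of the query are in \emph{conflict}, a condition on paths in the graph of the query. Otherwise it is in polynomial time, and one number, the \emph{width} of the query, distinguishes first-order SQL, counting and matching.

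It has long been known that certain answers are easy for unions of conjunctive queries \citep{IL84}. They are coNP-complete for some first-order queries even on Codd tables, whose nulls, like those considered here, are independent \citep{AKG91}. Later work followed two routes. One is to find well-behaved fragments. \citet{GLS14} give classes for which na\"ive evaluation is correct. Boolean combinations of conjunctive queries are tractable \citep{GL15} and have first-order rewritings \citep{GLRS23}; that class does not allow a quantifier outside a negation, as in (1)--(6). The other route is to compute only a subset of the certain answers \citep{Libkin16,GL17}. To the best of our knowledge, no query-by-query classification of certain answers over nulls was known for conjunctive queries with negation.

The closest classifications over incomplete databases concern queries without negation. \citet{IMV95} study conjunctive queries when designated columns may hold finite disjunctions of values, and \citet{ABM20} study the counting of valuations and completions. We borrow three ideas from earlier work. Matching was used by \citet{AKG91} to test whether a relation is a possible world of a Codd table. A relation of \emph{attack} between atoms governs consistent query answering under primary keys \citep{KW17}; ours is a different relation, but it is modelled on theirs. Solving independent subproblems for each value of a separating set of variables is familiar from probabilistic databases \citep{DS07}. The main new step is Lemma~\ref{lem:structure}, which shows that a query with no conflicting pair of atoms can be decomposed completely.

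Section~\ref{sec:queries} defines the queries and identifies those that SQL already answers correctly. Section~\ref{sec:shapes} restates certainty as a problem on partial tuples, and Section~\ref{sec:conflicts} introduces conflicts. The classification is proved in Section~\ref{sec:main}, and Section~\ref{sec:sql} draws some consequences for SQL.

\section{The \texttt{NOT EXISTS} Fragment of SQL}
\label{sec:queries}

Values are taken from an infinite set. A schema declares each column of each table to be either \texttt{NOT NULL} or \emph{nullable}, and has no other constraints. Following \citet{FT22}, a row is a partial function from columns to values; it may be undefined only at nullable columns. An instance assigns a finite bag of rows to each table. Set semantics is discussed in Section~\ref{sec:discussion}. We write \fosql{} for the first-order fragment of SQL defined in that paper, which has neither aggregation nor recursion.

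\begin{definition}[Query]
A \emph{query} is an expression
\[
Q(\bar u)\ =\ \exists\bar v.\ P_1\land\dots\land P_n\land\neg N_1\land\dots\land\neg N_m\qquad(n\geq1,\ m\geq 0)
\]
whose atoms use pairwise distinct tables. Each argument is a constant, a variable, or the symbol $\_\,$, which means that the column is ignored. Every variable occurs in some positive atom $P_i$. A quantified variable is \emph{loose} if it has exactly one occurrence in the positive atoms, and that occurrence is in a nullable column.\qed
\end{definition}

In SQL, $Q$ is a \texttt{SELECT DISTINCT} over the positive tables, with one \texttt{NOT EXISTS} for each negated atom. Constants and repeated variables give equality conditions, which do not hold if one side is null. We consider only answer tuples without nulls.

\begin{definition}[Certain answer]
A \emph{completion} of an instance extends each row, independently of the others, to a total row. A tuple $\bar a$ is a \emph{certain answer} if $Q(\bar a)$ holds in every completion. For a fixed $Q$, the problem $\Cert(Q)$ is to decide this, given the instance and $\bar a$.\qed
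\end{definition}

This is the unknown semantics. In the no information semantics, a possible world may also leave some nulls in place, and the query is evaluated there as in SQL. The certain answers are the same. Indeed, no condition of $Q$ compares an entry of a table with itself, so the SQL evaluation of $Q(\bar a)$ does not change when the remaining nulls are replaced by pairwise distinct fresh values. For the same reason, SQL returns every certain answer. It is easy to say when it returns nothing else.

\begin{proposition}\label{prop:exact}
The SQL evaluation of $Q$ gives exactly the certain answers on all instances if and only if no negated atom contains a loose variable, and negated atoms ignore all their nullable columns.
\end{proposition}

\begin{proof}
Under this condition the subqueries never compare a null, so rows that witness an answer in SQL witness it in every completion. Suppose that a negated atom $N$ violates the condition. Assign distinct values to the variables, put the corresponding row in each positive table and in the table of $N$, and leave the other tables empty. The query has no answer. Now replace by a null the positive occurrence of the loose variable, or the offending entry of $N$. SQL returns an answer, and the previous instance shows that it is not certain.\qed
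\end{proof}

For circuit complexity, instances are encoded in the usual way as relational structures, with identifiers distinguishing repeated rows. Queries of \fosql{} are in \AC. The class \TC{} adds counting to \AC; neither majority nor undirected reachability is in \AC{} \citep{FSS84}. Completeness for NP and coNP refers to polynomial-time reductions. All other statements of hardness or equivalence refer to \AC{} Turing reductions.

\section{Shapes and Partial Tuples}
\label{sec:shapes}

We first remove constants, ignored columns and repetitions of variables.

\begin{definition}[Shape]
A \emph{shape} $H$ consists of a finite set $V$ of variables and a finite set of atoms. Each atom $A$ is \emph{positive} or \emph{negated}, and has a set $Y_A\subseteq V$ of variables and a set $Z_A\subseteq Y_A$ of nullable variables. We put $K_A=Y_A\setminus Z_A$. We require \emph{privacy}: $Z_P\cap Y_{P'}=\emptyset$ for distinct positive atoms $P,P'$. An atom is \emph{active} if $Z_A\neq\emptyset$, and \emph{passive} otherwise.

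An \emph{input} for $H$ gives each variable $v$ a non-empty finite domain $\Delta_v$, and each atom $A$ a bag of rows. These are partial assignments of $Y_A$, defined at least on $K_A$. A completion extends each row of each atom $A$ to $Y_A$. An assignment of $V$ \emph{satisfies} a positive atom if its restriction is one of the completed rows, and a negated atom if it is not. The input is \emph{refutable} if, for some completion, no assignment satisfies all the atoms.\qed
\end{definition}

The \emph{shape of a query} $Q$ has the quantified variables and the atoms of $Q$. For a positive atom $P$, the set $Z_P$ consists of its loose variables. For a negated atom $N$, the set $Z_N$ consists of its quantified variables that occur in $N$ only in nullable columns.

\begin{lemma}\label{lem:shape}
The complement of $\Cert(Q)$ and refutability for the shape of $Q$ reduce to each other by first-order translations.
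\end{lemma}

\begin{proof}
Given an instance and $\bar a$, substitute $\bar a$ for the free variables. Keep a row of a positive table if it agrees with the constants and repetitions of its atom, and is defined wherever the atom has a constant or a variable that is not loose. Any other row, once completed with fresh values, takes part in no match of the positive atoms, so we may disregard it when trying to falsify $Q(\bar a)$. Keep a row of a negated table if some completion of it agrees with the constants and repetitions of its atom; completing it in such a way can only help to falsify $Q(\bar a)$. Translate each kept row into the partial assignment that gives a variable the value found in any of its columns. This is undefined only on $Z_A$, and each of its extensions comes from a completion of the row. So $\bar a$ is not certain if and only if the translated rows are refutable when all the variables range over all values.

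We claim that the same holds with any non-empty domains $\Delta_v$ containing the values that $v$ has in the rows. A refuting completion within these domains is refuting over all values, since every variable occurs in a positive atom. Conversely, take a refuting completion over all values. For each $v$, apply a map $h_v$ into $\Delta_v$ that fixes $\Delta_v$ pointwise. Suppose that an assignment $s$ satisfies the positive atoms in the resulting completion, and choose a witnessing row for each of them. By privacy, the variables shared by these rows were not null. So the original completions of the rows agree, and form an assignment $s'$ that is mapped to $s$. Some completed row of a negated atom excludes $s'$, and its image excludes $s$. This proves the claim.

We may thus let each $\Delta_v$ be the active domain together with one constant. For the other reduction, write each row of an input as a row of the corresponding table, with fixed values for the free variables and the ignored columns. The translation above gives the same rows back.\qed
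\end{proof}

\section{Conflicts between Atoms}
\label{sec:conflicts}

The \emph{graph} $G$ of a shape has vertex set $V$, and two variables are adjacent if they belong to a common atom, of either sign. For $C\subseteq V$, we write $\partial C$ for the set of variables outside $C$ with a neighbour in $C$. An atom $A$ \emph{meets} $C$ if $Y_A\cap C\neq\emptyset$; in this case $Y_A\subseteq C\cup\partial C$.

\begin{definition}[Contact and attack]
Let $A,B$ be distinct active atoms. A \emph{link} from $A$ to $B$ is a pair $(u,v)$, with $u\in Y_A\setminus Y_B$ and $v\in Y_B\setminus Y_A$, joined by a path whose interior vertices, if any, lie outside $Y_A\cup Y_B$. A \emph{contact} from $A$ to $B$ is a link, or a pair $(u,u)$ with $u\in Y_A\cap Y_B$. The \emph{interface} of $A$ towards $B$ is
\[
I(A,B)=\{u\mid (u,v)\text{ is a contact from $A$ to $B$ for some }v\}\setminus(K_A\cap K_B).
\]
We say that $A$ \emph{attacks} $B$ if $I(A,B)\cap Z_A\neq\emptyset$.\qed
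\end{definition}

Intuitively, $A$ attacks $B$ when the best way to fill the nulls of $A$ may depend on how those of $B$ are filled. Mutual dependence causes hardness, with three exceptions.

\begin{definition}[Conflict and width]
Two active atoms are in \emph{conflict} if they attack each other and none of the following holds, in either order of the two atoms $A,B$.
\begin{enumerate}[(E1)]
\item $A$ and $B$ are negated and $Y_A=Y_B$. We call such active atoms \emph{twins}.
\item $A$ is positive and $|I(A,B)|=1$.
\item $A$ is positive, $B$ is negated, $Y_B\subseteq Y_A$, and there are no three distinct variables $x,y\in Z_A\cap Y_B$ and $z\in Z_B$.
\end{enumerate}
The \emph{width} of a shape is the maximum, over $Y\subseteq V$, of the size of
\[
\textstyle\bigcup\{Z_N\mid N\text{ is negated and }Y_N=Y\}.
\]
The conflicts and the width of a query are those of its shape.\qed
\end{definition}

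Conflicts and width can be computed in polynomial time by graph reachability. Note that, for $A$ positive and $B$ negated with $Y_B\subseteq Y_A$, condition (E2) implies (E3).

\begin{example}
Consider the queries of Section~\ref{sec:intro}. In (1) the atoms $R$ and $S$ attack each other, but $I(R,S)=\{x\}$, so (E2) holds; the width is~0. In (6) the two interfaces are $\{k,x\}$ and $\{l,y\}$, and there is a conflict. Query (2) has one active atom and width~1. Query (3) satisfies (E3) and has width~2, whereas (4) has a conflict. In (5) the link $(x,y)$ puts $S$ and $T$ in conflict.\qed
\end{example}

For an active atom $A$, let $C_A$ be the connected component of $G-K_A$ that contains $Z_A$. A \emph{branch} of $A$ is a connected component of $G-Y_A$.

\begin{lemma}\label{lem:facts}
Let $A,B$ be distinct active atoms.
\begin{enumerate}[(i)]
\item $A$ attacks $B$ if and only if $B$ meets $C_A$. In this case $Y_B\setminus K_A\subseteq C_A$.
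\item If $A$ attacks $B$ and $B$ does not attack $A$, then $C_B\subsetneq C_A$.
\item If $B$ meets a branch $D$ of $A$, then $Y_A\cap Y_B\subseteq\partial D$ and $I(A,B)=\partial D\setminus(K_A\cap K_B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A contact starting in $Z_A$ gives a path to $Y_B$ in $G-K_A$. Conversely, a shortest path from $Z_A$ to $Y_B$ in $G-K_A$ gives such a contact. The inclusion holds because $Y_B$ is a clique.

(ii) The connected set $C_B$ avoids $Y_A$ and contains $Z_B$, which lies in $C_A$ by (i). Hence $C_B\subseteq C_A\setminus Z_A$.

(iii) We have $Y_B\subseteq D\cup\partial D$. So shared variables lie in $\partial D$, and the path of a link lies in $D$ after its first vertex. Conversely, from $u\in\partial D\setminus Y_B$ we obtain a link by following a path in $D$ up to the first variable of $B$.\qed
\end{proof}

\section{Classification of Certain Answers}
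\label{sec:main}

The classification rests on the following upper and lower bounds.

\begin{proposition}\label{prop:upper}
For a shape without conflicts, refutability reduces to bipartite perfect matching. It is in \TC{} if the width is at most~1, and first-order definable if the width is~0.
\end{proposition}

\begin{proposition}\label{prop:lower}
Refutability is \TC-hard for every shape of width at least~1, at least as hard as bipartite perfect matching for every shape of width at least~2, and NP-hard for every shape with a conflict.
\end{proposition}

\begin{theorem}[Classification]\label{th:main}
Let $Q$ be a self-join-free conjunctive query with safe negation, over a schema whose only constraints are \texttt{NOT NULL} declarations, with instances and certain answers as in Section~\ref{sec:queries}. If $Q$ has a conflict, then $\Cert(Q)$ is coNP-complete. Otherwise it is in polynomial time, and more precisely:
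\begin{enumerate}[a)]
\item if the width is~0, the certain answers are computed by an \fosql{} query, which can be constructed from $Q$;
\item if the width is~1, then $\Cert(Q)$ is \TC-complete;
\item if the width is at least~2, then $\Cert(Q)$ is equivalent to bipartite perfect matching.
\end{enumerate}
\end{theorem}

\begin{proof}
Refutability is in NP, since a completion can be guessed and checked. The complexity bounds now follow from Lemma~\ref{lem:shape} and the two propositions. In case~a), represent each table by one relation for each set of defined columns; this is its horizontal decomposition. We obtain a first-order formula over these relations, whose variables range over the active domain and finitely many constants. Codd's theorem \citep{AHV95} turns it into relational algebra. \citet[Sections~4 and~8.2]{FT22} show that such an expression can be evaluated in \fosql{} on the original tables. A Boolean answer is represented by a constant, as in Section~\ref{sec:intro}.\qed
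\end{proof}

\subsection{From Conflict-Free Shapes to Algorithms}

We simplify a shape by three operations: merging twins, guessing a value, and splitting along a set of variables. The \emph{size} of a shape is the number of its variables plus the number of its active atoms.

\begin{lemma}[Merging]\label{lem:merge}
Replace twins $N,N'$ by one negated atom $M$ with the same variables, with $Z_M=Z_N\cup Z_{N'}$, and with the rows of both. This preserves refutability, the width, and the absence of conflicts.
\end{lemma}

\begin{proof}
Only the last claim needs an argument. The graph is unchanged. Suppose that $M$ and $B$ attack each other. Then $B$ attacks $N$ and $N'$, and one of them, say $N$, attacks $B$. If $B$ is negated, it is a twin of $N$, hence of $M$. If $B$ is positive and $Y_M\subseteq Y_B$, then both $N$ and $N'$ attack $B$. So (E3) holds for both, and therefore for $M$.

In the remaining case $B$ is positive and $I(B,N)=\{x\}$ with $x\in Z_B$. We have $I(B,M)=I(B,N)\cup I(B,N')$ and $x\in I(B,N')$. If $N'$ attacks $B$, then $|I(B,N')|=1$. If it does not, then $Z_{N'}\cap Y_B=\emptyset$, so $I(B,N')\subseteq I(B,N)$. Either way $I(B,M)=\{x\}$.\qed
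\end{proof}

Call a positive atom $P$ \emph{unary} if $Y_P=Z_P$ is a single variable. All its null rows may be given the same value, since this only shrinks the completed table. By trying every value we make $P$ passive. This \emph{guessing} step decreases the size and creates no conflicts or twins.

\begin{definition}[Separable set]
Let $C\subseteq V$ be non-empty and connected, and let $S=\partial C$. The set $C$ is \emph{separable} if $S\subseteq K_A$ for every active atom $A$ meeting $C$, with at most one exception. The exception must be a positive atom $P$ such that $S\subseteq Y_P$ and $S\cap Z_P$ is a single variable $x$. Let $K=S$ if there is no exception, and $K=S\setminus\{x\}$ otherwise.

The \emph{inner shape} has the variables $(C\cup S)\setminus K$ and the atoms meeting $C$, with $K$ deleted. The \emph{outer shape} has the variables $V\setminus C$, the other atoms, and a new atom $R$ with $Y_R=S$. If there is no exception, $R$ is negated and passive. Otherwise $R$ is positive and $Z_R=\{x\}$.\qed
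\end{definition}

Both shapes satisfy privacy, and the outer shape is smaller than the original. Their active negated atoms are old ones, with the same sets of nullable variables.

\begin{lemma}[Splitting]\label{lem:split}
Let $C$ be separable in $H$. If $H$ has neither conflicts nor twins, the same holds for the inner and outer shapes. Moreover, refutability for $H$ reduces to refutability for the outer shape, by a first-order translation that uses refutability tests for the inner shape.
\end{lemma}

\begin{proof}
Two active atoms meeting $C$ both contain $S$, so the paths of their links lie in $C$. Deleting $K$ changes neither their interfaces nor conditions (E1)--(E3).

The outer graph is $G-C$ with $S$ made into a clique. As $C$ is connected, passing through $C$ and using an edge of this clique are interchangeable. So contacts between old atoms of the outer shape are unchanged. Suppose that $R$ is active and $B$ is another active atom of the outer shape. Since $S\subseteq Y_P\subseteq C\cup S$, the contacts from $P$ to $B$ start in $S$ and their paths avoid $C$. They are exactly the contacts from $R$ to $B$. Also $Z_P\cap S=Z_R$, and $Y_B\subseteq Y_P$ if and only if $Y_B\subseteq S$. Thus a conflict between $R$ and $B$ would be a conflict between $P$ and $B$.

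Now take an input. For an assignment $\kappa$ of $K$, let $J_\kappa$ be the input for the inner shape formed by the rows that agree with $\kappa$. If there is no exception, the rows of $R$ are the $\kappa$ for which $J_\kappa$ is refutable. Otherwise, for $a\in\Delta_x$, obtain $J_{\kappa,a}$ from $J_\kappa$ by restricting the domain of $x$ to $\{a\}$ and keeping, in atoms containing $x$, only the rows with value $a$ at $x$. Give $R$ the row $(\kappa,a)$ if $J_{\kappa,a}$ is not refutable, and the row $(\kappa,\bot)$ if $J_\kappa$ is not refutable.

Fix a completion of the atoms of $H$ that do not meet $C$. Call an assignment of $S$ \emph{live} if it extends to an assignment of $V\setminus C$ satisfying them. It suffices to show that the following are equivalent.
\begin{itemize}
\item[$(\alpha)$] The atoms meeting $C$ can be completed so that no live assignment has an extension to $C$ satisfying them.
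\item[$(\beta)$] $R$ can be completed so that no live assignment satisfies it.
\end{itemize}
Each row that remains to be completed determines a unique $\kappa$, so we may consider each $\kappa$ separately. If there is no exception, both conditions say that $J_\kappa$ is refutable if $\kappa$ is live.

Suppose that there is an exception. If every $(\kappa,a)$ is live, then $(\alpha)$ says that $J_\kappa$ is refutable, and $(\beta)$ says that $R$ has no row for $\kappa$. These are equivalent, because a refutation of $J_\kappa$ restricts to a refutation of each $J_{\kappa,a}$. If some $(\kappa,a_0)$ is not live, then the rows of $P$ and $R$ undefined at $x$ can be given the value $a_0$, after which they play no role. Every other row that remains to be completed has a value at $x$. Hence both conditions say that $J_{\kappa,a}$ is refutable for every live $(\kappa,a)$.\qed
\end{proof}

Call a shape \emph{basic} in the following three cases: it has no active atom; it has one active atom $A$, and $V=Y_A$; it has two active atoms, a positive $P$ and a negated $N$, which satisfy (E3), and $V=Y_P$. The next lemma says that guessing and splitting can go on until the shape is basic.

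\begin{lemma}[Structure]\label{lem:structure}
A shape without conflicts and twins is basic, or has a unary positive atom, or has a separable set whose inner shape is smaller than it.
\end{lemma}

\begin{proof}
Assume that there is an active atom and no unary positive atom. A variable belonging to no active atom forms a separable set with a smaller inner shape. So assume also that every variable belongs to an active atom.

Let $\Sink$ be a minimal non-empty set of active atoms that contains every atom attacked by one of its members. By minimality, each member reaches every other by a chain of attacks. We use the following observation twice.

\smallskip\noindent
$(*)$ \emph{Let $P\in\Sink$ and $\partial C\subseteq Y_P$. Suppose that every active atom $A\neq P$ meeting $C$ belongs to $\Sink$ and satisfies $C_A\cap\partial C=\emptyset$. Then $\partial C\subseteq K_A$ for all these atoms.}

\smallskip\noindent
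Indeed, these atoms have $C_A\subseteq C$, and so attack only atoms meeting $C$. A shortest chain of attacks from one of them to $P$ therefore consists of atoms meeting $C$. Follow it backwards. If $A$ attacks $A'$ and $\partial C\subseteq Y_{A'}$, then $\partial C\setminus K_A\subseteq C_A$ by Lemma~\ref{lem:facts}(i), and hence $\partial C\subseteq K_A$.

\smallskip
A \emph{bottleneck} is a pair $(P,B)$ of members of $\Sink$ that attack each other, such that $P$ is positive, $|I(P,B)|=1$ and $Y_B\not\subseteq Y_P$. Let $D$ be the branch of $P$ that $B$ meets, and let $K=K_P\cap K_B$. By Lemma~\ref{lem:facts}(iii),
\[
\partial D=K\cup\{x\}\quad\text{for some }x\in Z_P .
\]
We have $Z_B\subseteq D\cup\{x\}$, and $C_B$ avoids $K$ and meets $Y_P$. It follows that
\[
x\in C_B\qquad\text{and}\qquad K_B\subseteq D\cup K .
\]

\smallskip\noindent
\textbf{Case 1: there are bottlenecks, and all have $K\neq\emptyset$.}
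Choose one with $|K|$ minimum. Let $C$ be the component of $G-K$ containing $x$. Then $D\subseteq C$ and $\partial C=K$. The set $C\setminus D$ is connected, because $D$ is attached to it only at $x$. Thus $D\subseteq C_P$ and $C\setminus D\subseteq C_B$, and every active atom meeting $C$ is in $\Sink$.

Suppose that some active $A$ meeting $C$ has a variable $k\in C_A\cap K$. Then $k\notin K_A$, so $A$ differs from $P$ and $B$, and it attacks both. Put $X=P$ if $A$ meets $D$, and $X=B$ otherwise. Then $A$ and $X$ attack each other.

We claim that, if $X$ is positive, then $A$ meets a branch of $X$ adjacent to $k$. For $X=P$ this branch is $D$. For $X=B$, privacy gives $Y_B\subseteq D\cup K$, and we take the branch containing $C\setminus D$. So, if $X$ is positive, then $Y_A\not\subseteq Y_X$, and $I(X,A)$ contains both $k\in K_X$ and a variable of $Z_X$. Hence $X$ cannot be the positive atom required by (E2) or (E3).

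As there are no conflicts or twins, $A$ must be that positive atom. By privacy $k\notin Z_A$, so $k\in Y_X\setminus Y_A$. This rules out (E3), and $(A,X)$ is a bottleneck. If $X=P$, then $Y_A\subseteq D\cup K\cup\{x\}$. If $X=B$, then $A$ does not meet $D$ and $K_X\subseteq D\cup K$. In both cases $K_A\cap K_X\subseteq K\setminus\{k\}$, which contradicts the choice of $K$.

By $(*)$, the set $C$ is separable, with no exception. Its inner shape is smaller because $K\neq\emptyset$.

\smallskip\noindent
\textbf{Case 2: some bottleneck has $K=\emptyset$.}
Consider only bottlenecks of this kind. Call $(P,B)$ \emph{one-sided} if $(B,P)$ is not a bottleneck. Choose $(P,B)$ one-sided if possible and, subject to this, with $|D|$ maximum. The set $D$ is a component of $G-x$. Since $P$ is not unary, another component $C$ of $G-x$ contains $Y_P\setminus\{x\}$. We have $\partial C=\{x\}$ and $C\subseteq C_B$, so every active atom meeting $C$ is in $\Sink$.

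Suppose that some active $A\neq P$ meeting $C$ has $x\in C_A$. Then $D\subseteq C_A$, so $A$ and $B$ attack each other. Neither of $Y_A,Y_B$ contains the other, and $K_A\cap K_B=\emptyset$. Only (E2) is possible, so $(A,B)$ or $(B,A)$ is a bottleneck of the kind considered.

Observe that $(B,A)$ is a bottleneck if and only if $(B,P)$ is. Both require $B$ to be positive. In that case $Y_B\subseteq D$ by privacy, the atoms $A$ and $P$ lie within the same branch $D'$ of $B$, and both statements say that $|\partial D'|=1$.

Consequently, if $(P,B)$ is one-sided, then $(A,B)$ is a one-sided bottleneck. If $(P,B)$ is not one-sided, then none is, and both $(A,B)$ and $(B,A)$ are bottlenecks. In either case $(A,B)$ was eligible for our choice. But $A$ is positive, so $x\notin Y_A$, and the branch of $A$ that $B$ meets contains $D\cup\{x\}$. This contradicts the choice of $D$.

By $(*)$, the set $C$ is separable, with exception $P$. Its inner shape is smaller because it omits $D$.

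\smallskip\noindent
\textbf{Case 3: there is no bottleneck.}
Suppose that a positive $P\in\Sink$ attacks an atom meeting a branch $D$ of $P$. By Lemma~\ref{lem:facts}(iii), it attacks every active $B$ meeting $D$. If such a $B$ attacked $P$, only (E2) could hold, and $(P,B)$ or $(B,P)$ would be a bottleneck; for the latter, note that $Y_P\not\subseteq Y_B$ by privacy. So every such $B$ has $C_B\subseteq D$. These atoms form a proper subset of $\Sink$ closed under attack, which is impossible. Therefore a positive $P\in\Sink$ attacks only atoms $B$ with $Y_B\subseteq Y_P$, and by privacy these are negated.

If $\Sink=\{A\}$, then no other active atom meets $C_A$. Since $\partial C_A=K_A$, the set $C_A$ is separable.

Otherwise $\Sink$ contains a negated atom. Choose one, $N$, with $|C_N|$ minimum. Two negated atoms cannot attack each other, so Lemma~\ref{lem:facts}(ii) shows that $N$ attacks no negated atom. Let $P$ be an atom attacked by $N$. It is positive, and it attacks some negated atom $N'$. If $P$ did not attack $N$, then $C_P\subseteq C_N$, and $N$ would attack $N'$. So $P$ attacks $N$. It follows that $Y_N\subseteq Y_P$, that $Z_P\cap Y_N\neq\emptyset$, and that (E3) holds. By privacy there is only one such $P$. Since $Z_N\neq\emptyset$, condition (E3) gives $|Z_P\cap K_N|\leq1$. As $\partial C_N=K_N$, the set $C_N$ is separable.

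In both situations, either the inner shape is smaller, or it contains all the active atoms and the shape is basic.\qed
\end{proof}

\begin{lemma}[Basic shapes]\label{lem:basic}
The bounds of Proposition~\ref{prop:upper} hold for basic shapes.
\end{lemma}

\begin{proof}
With no active atom, refutability is plainly first-order. If the only active atom is positive, the input is refutable if and only if each of its rows has a completion that violates a passive atom. This is also first-order.

Otherwise there is an active negated atom $N$. We define a set of partial assignments of $Y_N$, called \emph{demands}. If $N$ is the only active atom, they are the total assignments satisfying the passive atoms; put $X=\emptyset$. If there is also $P$, they are the restrictions to $Y_N$ of those rows of $P$ that have no completion violating a passive atom; put $X=Z_P\cap Y_N$. Demands are undefined only on $X$. The input is refutable if and only if $N$ can be completed so that every demand is \emph{served}, that is, extended by a completed row.

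Discard the demands that are properly extended by another demand, and those already extended by a row of $N$ before completion. Call two partial assignments \emph{compatible} if they have a common extension. By (E3), either $|X|\leq1$, or $|X|=2$ and $Z_N\subseteq X$.

If $|X|\leq1$, the remaining demands are pairwise incompatible, so a row serves at most one. We have to match every demand to a distinct compatible row.

If $X=\{x,y\}\supseteq Z_N$, treat each assignment of $Y_N\setminus X$ separately. If the demand $(\bot,\bot)$ remains, then there is no row to serve it. Otherwise, a row can serve two demands only if they have the forms $(a,\bot)$ and $(\bot,b)$, and it cannot serve three. Such a row must be $(\bot,\bot)$, or one of the two demands would have been discarded. Try every value $j$ for the number of rows serving two demands. Replace $j$ of the rows $(\bot,\bot)$ by two vertices each, one adjacent to all demands $(a,\bot)$ and the other to all demands $(\bot,b)$. Join the other rows to their compatible demands. The demands can be served if and only if, for some $j$, a matching covers all of them.

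Comparing cardinalities, and covering one side of a bipartite graph by a matching, both reduce to bipartite perfect matching. This gives the general bound.

Finally, suppose that $Z_N=\{z\}$. A remaining demand undefined at $z$ cannot be served, since completion changes only $z$. So assume that there is none. By (E3), there is at most one variable at which demands are undefined, and they are again pairwise incompatible. Let $d^-$ be the demand $d$ with $z$ removed. The rows compatible with $d$ are those that are undefined at $z$ and extend $d^-$. Any two assignments of the form $d^-$ are incompatible, or one extends the other. Hall's condition therefore reduces to the following: for each demand $d$, the number of demands extending $d^-$ is at most the number of rows compatible with $d$. This can be tested in \TC.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:upper}]
Merge all twins by Lemma~\ref{lem:merge}, and proceed by induction on the size. By Lemma~\ref{lem:structure}, a shape that is not basic admits a guessing or a splitting step that produces only smaller shapes. These have no conflicts or twins, and their width is no larger. Basic shapes are handled by Lemma~\ref{lem:basic}. The recursion depends only on the shape, so its depth is constant. Each step defines its subproblems by first-order formulae with parameters, and combines the results in first-order logic. The three bounds are closed under such steps.\qed
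\end{proof}

\begin{example}
Take $R(x^?,y)\land\neg S(x,y^?)\land\neg T(x^?)$. There is no conflict: $S$ does not attack $T$, and the two pairs involving $R$ satisfy (E3). The set $\{y\}$ is separable, with exception $R$. Splitting replaces $R$ and $S$ by a table on $x$ alone. It lists the values of $x$ for which $S$ has too few rows, and it has a null if $S$ cannot cover all of $R$. It remains to check whether $T$ can cover this table. Both stages only count rows.\qed
\end{example}

\subsection{From Conflicts to Hardness}

Once the domains are fixed, an atom of either sign can express any condition on its variables by means of total rows. We list the assignments satisfying the condition if the atom is positive, and those violating it if the atom is negated. This allows us to work with two atoms at a time.

\begin{lemma}\label{lem:two}
Let $A,B$ be active atoms of $H$, let $U\subseteq Y_A\cup Y_B$, and fix some links from $A$ to $B$ with both ends in $U$. Suppose that we are given domains for $U$, rows for $A$ and $B$ restricted to $U$, and a binary relation, called a \emph{test}, between the ends of each fixed link. We can construct in \AC{} an input for $H$ that is refutable if and only if these rows can be completed so that no assignment of $U$ satisfies $A$, $B$ and all the tests.
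\end{lemma}

\begin{proof}
Choose a path for each fixed link $(u_i,v_i)$. The domain of $w\notin U$ is the product of the $\Delta_{u_i}$ over the paths having $w$ as an interior vertex. This is a singleton if there is no such path, in particular if $w\in Y_A\cup Y_B$. So the rows of $A$ and $B$ extend to their other variables in a unique way. Along the $i$-th path, require each edge but the last to copy the value of $u_i$ into the $i$-th component of the next variable. Require the last edge to apply the test. Each of these edges lies in an atom other than $A$ and $B$, to which we assign the requirement. Each atom other than $A$ and $B$ then expresses the conjunction of the requirements assigned to it.\qed
\end{proof}

In what follows, $U$ consists of the variables to which a reduction gives a domain. To \emph{identify} the ends of a contact is to give them the same domain and, if the contact is a link, to use equality as its test. A negated atom \emph{exempts} an assignment if it has it as a total row. It has \emph{budget} $b$ on a nullable variable $z$ if, for each assignment of its other variables, it has $b$ rows with those values and undefined at $z$. A positive atom with variables $k,x$ in $U$ \emph{chooses} $x$ if it has the row $(k,\bot)$ for every value of $k$. Atoms have only the rows that we mention.

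We reduce from the following NP-complete problems:
\begin{itemize}
\item satisfiability, its monotone version in which the literals of each clause have the same sign, 3-colourability, vertex cover, clique, and bin packing with sizes in unary \citep{GJ79};
\item extending a partial 3-colouring of a bipartite graph to a proper 3-colouring \citep{Kratochvil93};
\item partitioning the edges of a tripartite graph into triangles \citep{Colbourn84}.
\end{itemize}
One of the reductions is needed twice.

\begin{lemma}\label{lem:colour}
Let $A,N$ be active, with $N$ negated. Suppose that there are contacts $(p,z)$ and $(c,d)$ from $A$ to $N$ with $z\in Z_N$, $c\in Z_A$, $p\neq c$ and $z\neq d$. If $Y_N\setminus Y_A$ contains a variable other than $z$, then refutability is NP-hard.
\end{lemma}

\begin{proof}
We reduce from 3-colourability. Identify $p$ and $z$ and let them range over the vertices. Let $c$ range over three colours. If $c=d$, let a variable of $Y_N\setminus Y_A$ other than $z$ range over the edges. Otherwise let $d$ range over pairs of a colour and an edge, and test that its colour is $c$. In both cases an assignment of $N$ consists of a vertex, a colour and an edge. Let $N$ exempt those in which the vertex is not an end of the edge, and give it budget~1 on $z$.

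If $A$ is positive, let it choose $c$; if it is negated, give it budget~2 on $c$. A completion of $A$ leaves at each vertex at least one colour satisfying $A$, and it can leave any single colour. Then $N$ can exclude all remaining assignments if and only if no colour is left at both ends of an edge.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:lower}]
For the first two claims, the variables not mentioned have singleton domains, and the atoms not mentioned express the true condition.

Let $N$ be negated and $z\in Z_N$. Let $z$ range over the positions of a binary word, exempt the positions holding~0, and give $N$ budget $t$. The input is refutable if and only if the word has at most $t$ ones. This gives \TC-hardness.

If the width is at least~2, there are negated atoms $N,N'$, possibly equal, with $Y_N=Y_{N'}$, and distinct variables $x\in Z_N$ and $y\in Z_{N'}$. Take a bipartite graph without isolated vertices, with sides $\Delta_x$ and $\Delta_y$ of equal size. Let $N$ exempt the non-edges. Give $N'$ one row $(a,\bot)$ for each $a\in\Delta_x$, and give $N$ exactly $\deg(b)-1$ rows $(\bot,b)$ for each $b\in\Delta_y$. All edges can be covered if and only if the rows $(a,\bot)$ can cover an edge at every $b$, that is, if and only if there is a perfect matching.

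We now consider each kind of conflict.

\medskip\noindent
\textbf{Two negated atoms $N,N'$.} Here $Y_N\neq Y_{N'}$.

Suppose that some $z$ lies in $Z_N\cap Z_{N'}$. By symmetry there is $w\in Y_N\setminus Y_{N'}$. Let $z$ range over the vertices of a graph and $w$ over its edges. Let $N$ exempt the non-incident pairs and have budget~1 on $z$, and let $N'$ have budget $t$. The input is refutable if and only if there is a vertex cover of size at most $t$.

Suppose that there is a link $(z,z')$ with $z\in Z_N$ and $z'\in Z_{N'}$. This gives the constrained vertex cover problem of \citet{KF87}. Let $z$ range over the vertices of a graph and $z'$ over its $m\geq\binom t2$ edges, and test for incidence. Give $N$ budget $t$ and $N'$ budget $m-\binom t2$. The input is refutable if and only if some set of at most $t$ vertices spans at least $\binom t2$ edges, that is, if and only if there is a $t$-clique.

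Otherwise, take contacts $(z,a)$ and $(b,z')$ from $N$ to $N'$ with $z\in Z_N$ and $z'\in Z_{N'}$. Then $z\neq b$ and $a\neq z'$. If one of them is a link, we may assume by symmetry that it is $(b,z')$, so that $b\in Y_N\setminus Y_{N'}$. If neither is, then $z\in Y_{N'}$, and we may assume by symmetry that $Y_N\not\subseteq Y_{N'}$. In both cases Lemma~\ref{lem:colour} applies with $A=N'$.

\medskip\noindent
\textbf{Two positive atoms $P,P'$.} By privacy, the interfaces consist exactly of the ends of the links. The links therefore form a bipartite graph without isolated vertices, with at least two vertices on each side. It has vertices $x\in Z_P$ and $y\in Z_{P'}$. There are $k\neq x$ and $l\neq y$ such that either $(x,y)$ and $(k,l)$ are links, or $(x,l)$ and $(k,y)$ are links. Indeed, the second alternative holds if $(x,y)$ is not a link, and also if every link has $x$ or $y$ as an end.

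In the first alternative, let $k$ and $l$ range over the two sides of a partially coloured bipartite graph, and $x$ and $y$ over three colours. Each vertex gives one row of the atom for its side, holding its colour if it has one and a null otherwise. Test $(k,l)$ for adjacency and $(x,y)$ for equality. The refuting completions are the proper extensions of the colouring.

In the second alternative, take a monotone formula. Below, $p$ denotes a propositional variable and $\gamma$ a clause. Let $k$ range over propositional variables and clauses, $x$ over truth values and clauses, $l$ over clauses, and $y$ over pairs $(\gamma,p)$ such that $p$ occurs in $\gamma$. Give $P$ all rows $(p,\bot)$ and $(\gamma,\gamma)$, and let $P'$ choose $y$. The test on $(k,y)$ holds if $k$ is a component of $y$. The test on $(x,l)$ holds if $x$ is a clause other than $l$, or the truth value that falsifies the literals of $l$.

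The rows $(\gamma,\gamma)$ take part in no satisfying assignment exactly when every clause $l$ chooses a pair of the form $(l,p)$. If a refutation completes $(p,\bot)$ with a clause $\gamma$, replace $\gamma$ by the truth value that satisfies its literals. That value passes the test only with clauses of the opposite sign, which differ from $\gamma$, so we still have a refutation. Refutations thus amount to truth assignments together with a choice, in each clause, of a variable that satisfies it.

\medskip\noindent
\textbf{A positive atom $P$ and a negated atom $N$ with $Y_N\subseteq Y_P$.} There are distinct $x,y\in Z_P\cap Y_N$ and $z\in Z_N$. Let them range over the parts of a tripartite graph. We may assume that there are exactly $m$ edges between any two parts, since otherwise there is no partition into triangles. For edges $ac$, $bc$ and $ab$, with $a\in\Delta_x$, $b\in\Delta_y$ and $c\in\Delta_z$, give $P$ the rows $(a,\bot,c)$ and $(\bot,b,c)$, and give $N$ the rows $(a,b,\bot)$. The input is refutable if and only if $N$ can be completed so as to extend every row of $P$. Each of the $m$ rows of $N$ extends at most one row of $P$ of each kind. So this is possible if and only if the edges can be partitioned into triangles.

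\medskip\noindent
\textbf{A positive atom $P$ and a negated atom $N$ with $Y_N\not\subseteq Y_P$.} Suppose first that there are contacts $(x,a)$ and $(k,z)$ from $P$ to $N$ with $x\in Z_P$, $z\in Z_N$ and $k\neq x$. There are three possibilities.
\begin{itemize}
\item $k=z$. Then $a\neq z$ and $z\in Y_P$, so Lemma~\ref{lem:colour} applies.
\item $a=z$. Then both contacts are links. Let $k$ range over the edges of a graph, and $x$ and $z$ over its vertices. Test that $z$ is an end of $k$, and that $z\neq x$. Let $P$ choose $x$, and give $N$ budget $t$. Each edge can spare either of its ends, and $N$ must cover the other. The input is refutable if and only if there is a vertex cover of size at most $t$.
\item $(k,z)$ is a link and $a\neq z$. Take an instance of bin packing, and regard the items as disjoint sets of the given sizes. Let $k$ range over the items and $z$ over their elements, and test that $z\in k$. Identify $x$ and $a$ and let them range over the bins. Let $P$ choose $x$, and give $N$ the capacity of a bin as its budget on $z$. The input is refutable if and only if the items can be packed.
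\end{itemize}

Suppose now that there are no such contacts. Since the atoms attack each other, there is then a contact $(x,z)$ with $x\in Z_P$ and $z\in Z_N$. Since (E2) fails, there is a contact $(k,c)$ with $k\in I(P,N)$ and $k\neq x$. Our assumption gives $k\notin Z_P$ and $c\notin Z_N$. If $k=c$, then $k\in K_P\cap K_N$, which contradicts $k\in I(P,N)$. So $(k,c)$ is a link.

Take a formula in conjunctive normal form, and add the clause $p\lor\neg p$ for each of its variables $p$. Let $k$ range over the propositional variables and $c$ over the clauses, and test that $k$ occurs in $c$. Identify $x$ and $z$, let them range over the literals, and let $P$ choose $x$. Let $N$ exempt the pairs in which the literal belongs to the clause. For a clause with $r$ distinct variables, give $N$ exactly $r-1$ rows undefined at $z$. The added clauses force each $p$ to choose $p$ or $\neg p$. The $r$ variables of a clause then choose $r$ distinct literals, and $N$ can cover them if and only if at least one belongs to the clause. So the input is refutable if and only if the formula is satisfiable.\qed
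\end{proof}

\section{Consequences for SQL Queries and Schemas}
\label{sec:sql}

Queries and instances are as in Section~\ref{sec:queries}. The limit of first-order SQL does not depend on any assumption from complexity theory.

\begin{corollary}
The certain answers to a query $Q$ are computed by some \fosql{} query if and only if $Q$ has width~0 and no conflict.
\end{corollary}

\begin{proof}
One direction is part of Theorem~\ref{th:main}. If the width is positive, then $\Cert(Q)$ is \TC-hard, and so it is not in \AC. If the width is~0, any conflict is between two positive atoms. The two reductions given for this case are in \AC, so it suffices to show that their source problems are not.

Take a graph with distinct vertices $s,t$, and subdivide every edge. The result has a proper 2-colouring giving $s$ the first colour and $t$ the second if and only if $s$ and $t$ are not connected. This is an instance of monotone satisfiability, with two clauses for each edge and two unit clauses. It also becomes an instance of 3-colouring extension if we attach to each vertex a new neighbour with the third colour. Hence undirected reachability reduces to both problems.\qed
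\end{proof}

The next two examples show how the cost of certainty depends on the \texttt{NOT NULL} declarations.

\begin{example}[Difference]
Consider the question whether \texttt{R EXCEPT S} is certainly non-empty, that is, the query $\exists\bar v.\,R(\bar v)\land\neg S(\bar v)$ with distinct variables. It is coNP-complete if there are three distinct columns, two nullable in $R$ and the third nullable in $S$. Otherwise it is first-order, \TC-complete or equivalent to matching, according to whether $S$ has no, one or several nullable columns. If all columns are nullable, which is the default in SQL, the problem is \TC-complete for one column, equivalent to matching for two, and coNP-complete for three or more.\qed
\end{example}

\begin{example}[Several subqueries]
Suppose that there is one positive atom and that its columns are \texttt{NOT NULL}. The graph is complete, so $N$ attacks $N'$ exactly when $Y_{N'}\not\subseteq K_N$. The problem is in polynomial time if any two active negated atoms satisfy $Y_N=Y_{N'}$, $Y_N\subseteq K_{N'}$ or $Y_{N'}\subseteq K_N$. Otherwise it is coNP-complete. Thus $R(x,y)\land\neg S(x^?)\land\neg T(x,y^?)$ needs only counting, but it becomes coNP-complete if the first column of $T$ admits nulls.\qed
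\end{example}

\section{Discussion and Further Work}
\label{sec:discussion}

For self-join-free conjunctive queries with safe negation, we now know how far SQL is from the unknown and the no information semantics. Proposition~\ref{prop:exact} identifies the queries that are correct as written. Theorem~\ref{th:main} identifies those that can be corrected within first-order SQL, those solved by counting or by matching, and those that are coNP-complete. In particular, every such query without a conflict can be answered exactly in polynomial time, with no need for approximation.

We allowed repeated rows, as SQL base tables and Codd tables do. The upper bounds also hold when tables are sets of partial tuples, as in \citet{FT22}. The lower bounds use repeated rows only in negated atoms. So the whole classification holds for sets whenever each negated atom ignores at least one column, such as a row identifier. Without such a column a partial tuple can be used only once, and we have not classified that case.

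We also leave open queries with self-joins, and subqueries that contain joins or further negations. Lemma~\ref{lem:two} fills the tables of different atoms independently, which a self-join prevents. Finally, keys and foreign keys restrict the possible completions, so that nulls can no longer be filled independently. It would be useful to know how these constraints move the boundaries found here.

\end{document}
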